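\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{remarks}[definition]{Remarks}
\newtheorem{example}[definition]{Example}
\newenvironment{proof}{\noindent{\bf Proof. }\rm}{\hfill $\blacksquare$\medskip}

\newcommand{\lfis}{{\bf LFI}s}
\newcommand{\rcbr}{{\bf RCbr}}
\newcommand{\cons}{{\circ}}
\newcommand{\Fm}{\mathfrak{Fm}}
\newcommand{\tn}{\tilde{\neg}}
\newcommand{\tc}{\tilde{\circ}}

\begin{document}

\title{Paraconsistent Epistemic Entrenchment: A Short Proof of the Contraction Theorem for RCbr, and a Non-Vacuous Version}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coniglio, Figallo and Testa proved that an epistemic entrenchment over the paraconsistent logic \rcbr\ induces an extensional AGM$\circ$ contraction which satisfies two supplementary postulates and determines the ordering. We prove their theorem in a few lines, by showing that their entrenchment postulates can be satisfied only for the trivial belief set. We then give a second short proof, which does not use this collapse and survives the deletion of the clause that causes it. Orderings satisfying the remaining postulates exist for every belief set. They yield all eight contraction postulates, and the contraction determines the comparison of any two sentences whose conjunction is revocable. We also replace the authors' modular-arithmetic countermodel for iterated consistency by one made of two chains of intervals.
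\end{abstract}

\section{Introduction}

In the \emph{Logics of Formal Inconsistency} (\lfis), a contradiction need not entail every sentence, but it does so when the sentence involved is also declared consistent by means of a connective $\circ$~\cite{CC}. The system AGM$\circ$ of Testa, Coniglio and Ribeiro~\cite{TCR} brings this connective into the AGM theory of belief change~\cite{AGM}: an agent who believes $\cons\alpha$ ignores any request to contract by $\alpha$.

A classical way of constructing contractions, due to G\"ardenfors and Makinson~\cite{GM}, starts from an ordering of sentences by \emph{epistemic entrenchment}. To carry it over to AGM$\circ$, Coniglio, Figallo and Testa~\cite{CFT} introduced the logic \rcbr, which has the replacement property in the manner of~\cite{CCF}, and which has since been applied to abductive expansion~\cite{El}. Their main result~\cite[Theorem~6.4]{CFT} says that an entrenchment over \rcbr\ induces an operator that satisfies eight contraction postulates, and that the ordering can be read back from the operator. Their proof, the only one we know of, follows Hansson's textbook~\cite{Ha}. It imports four groups of facts about entrenchment orderings, argues by cases, and reaches the postulate of relevance through a separate proposition on vacuity and recovery.

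This paper gives two simpler proofs, each covering the whole statement. The first rests on one observation, which we have not seen recorded. In \rcbr\ there is a sentence $\bot$ which entails everything and whose consistency is a theorem. The dominance postulate of~\cite{CFT} therefore puts $\bot$ both at the bottom and at the top of the ordering. So only the trivial belief set has an entrenchment (Proposition~\ref{collapse}), and for that set the conclusion is immediate (Theorem~\ref{main}).

That argument also shows that the theorem, as formulated, says nothing about non-trivial belief sets. Our second proof does apply to them. We delete the clause of dominance that mentions $\circ$, after which every belief set has an ordering, and we derive the same eight postulates from a single lemma (Theorem~\ref{general}). The ordering is read back at every pair whose conjunction is revocable or maximally entrenched. Under the original hypotheses this means every pair, and for non-trivial belief sets some restriction is unavoidable. The main tool here is not new: the sentences strictly above a non-maximal sentence form a theory. These \emph{cuts} are the syntactic counterparts of Grove's spheres~\cite{Gr}, and they are central to the work of Rott~\cite{Ro} and of Rott and Pagnucco~\cite{RP}.

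We also shorten the other main construction of~\cite{CFT}, a model showing that $\cons\cons\alpha$ does not follow from $\cons\alpha$ together with either $\alpha$ or $\neg\alpha$. Neither proof of the contraction theorem depends on this model.

\section{Formal Background}

Let $\Fm$ be the set of formulas built from denumerably many variables with the connectives $\land$, $\lor$, $\to$, $\neg$ and $\circ$. As usual, $\leftrightarrow$ abbreviates mutual implication. We keep the labels of~\cite{CFT}. The axioms of \rcbr\ are the standard axioms (Ax1)--(Ax9) of positive classical logic (see~\cite[Chapter~2]{CC}), together with
\[
\begin{array}{llll}
\mbox{(Ax10)} & \alpha\lor\neg\alpha & \mbox{(Ax13)} & \alpha\to\neg\neg\alpha\\[1mm]
\mbox{(Ax11)} & \cons\alpha\to(\alpha\to(\neg\alpha\to\beta))\qquad & \mbox{(Ax14)} & \neg\neg\alpha\to\alpha\\[1mm]
\mbox{(Ax12)} & \cons\alpha\lor(\alpha\land\neg\alpha). & &
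\end{array}
\]
Theorems are generated from the axioms by modus ponens and the rules
\[
(E_\neg)\quad \frac{\alpha\leftrightarrow\beta}{\neg\alpha\leftrightarrow\neg\beta}
\qquad\qquad
(E_\circ)\quad \frac{\alpha\leftrightarrow\beta}{\cons\alpha\leftrightarrow\cons\beta}.
\]
We write $\Gamma\vdash\alpha$ if $\alpha$ is a theorem, or if $(\gamma_1\land\dots\land\gamma_n)\to\alpha$ is a theorem for some $\gamma_1,\dots,\gamma_n\in\Gamma$. This is a finitary Tarskian consequence relation. It has the deduction theorem and allows all classical reasoning with $\land$, $\lor$ and $\to$. We write $\alpha\equiv\beta$ for $\vdash\alpha\leftrightarrow\beta$.

Put $Cn(\Gamma)=\{\alpha:\Gamma\vdash\alpha\}$ and $\Gamma+\alpha=Cn(\Gamma\cup\{\alpha\})$. A \emph{belief set} is a set $K$ with $K=Cn(K)$. Equivalently, it is a non-empty set closed under conjunction and under consequences of single members. The \emph{trivial} belief set is $K_\bot=\Fm$.

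\section{A countermodel in \rcbr\ using intervals}\label{sect:model}

For AGM$\circ$ it matters that a belief in $\cons\alpha$ can itself be open to contraction. This is why the following schemas are considered in~\cite{CFT}:
\[
\begin{array}{llll}
\mbox{(cp1)} & \cons\cons\alpha & \mbox{(cp3)} & (\alpha\land\cons\alpha)\to\cons\cons\alpha\\[1mm]
\mbox{(cp2)} & \cons\alpha\to\cons\cons\alpha\qquad & \mbox{(cp4)} & (\neg\alpha\land\cons\alpha)\to\cons\cons\alpha.
\end{array}
\]
They are refuted in~\cite[Section~4]{CFT} by means of residue classes and the Chinese Remainder Theorem. It is enough to take the half-lines used in~\cite[Proposition~3.11]{CFT}, now in $\mathbb R$, and add one chain of bounded intervals.

For $n\in\mathbb Z$ let $A_n=(-\infty,n]$ and $B_n=(0,2^n]$, and write $X^c=\mathbb R\setminus X$. The sets $A_n$, $A_n^c$, $B_n$, $B_n^c$ are pairwise distinct, since the four families differ in the sides on which they are bounded. Let $\tn:\wp(\mathbb R)\to\wp(\mathbb R)$ interchange
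\[
A_n \mbox{ with } A_{n-1}^c \qquad\mbox{and}\qquad B_n \mbox{ with } B_{n-1}^c \qquad (n\in\mathbb Z),
\]
and send every other set to its complement. Put $\tc X=(X\cap\tn X)^c$. A \emph{valuation} is a map $h:\Fm\to\wp(\mathbb R)$ that interprets $\land,\lor,\to$ by the Boolean operations and $\neg,\circ$ by $\tn,\tc$.

\begin{proposition}\label{model}
Every valuation sends every theorem of \rcbr\ to $\mathbb R$. None of the schemas (cp1)--(cp4) is derivable in \rcbr.
\end{proposition}
\begin{proof}
The listed sets form a family closed under complement, so $\tn$ is an involution. This validates (Ax13) and (Ax14). Both chains are increasing, so $X\cup\tn X=\mathbb R$, which validates (Ax10). The definition of $\tc$ validates (Ax11) and (Ax12). The positive axioms and modus ponens are sound in any Boolean algebra, and $(E_\neg)$, $(E_\circ)$ are sound because $\tn$, $\tc$ are functions.

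Now take $X=(-\infty,1]$ and $Y=\tn X=(0,\infty)$. Then
\[
\tc X=\tc Y=(0,1]^c,\qquad \tn\tc X=(0,2],\qquad \tc\tc X=\tc\tc Y=(1,2]^c.
\]
The point $2$ belongs to $Y\cap\tc X$ and not to $\tc\tc X$. Hence $h(p)=X$ refutes (cp1), (cp2) and (cp4), and $h(p)=Y$ refutes (cp3).
\end{proof}

\section{Contraction in AGM$\circ$}

We recall the notions of~\cite[Section~5]{CFT} that occur in the theorem. Given a belief set $K$, write $I_K(\alpha)$, and call $\alpha$ \emph{irrevocable}, when $\vdash\alpha$ or $\cons\alpha\in K$. In the opposite case write $R_K(\alpha)$ and call $\alpha$ \emph{revocable}. A sentence $\alpha$ is \emph{strongly accepted} when $\alpha,\cons\alpha\in K$.

\begin{definition}\label{postulates}
An \emph{extensional AGM$\circ$ contraction} assigns a set $K\div\alpha$ to each belief set $K$ and sentence $\alpha$, subject to:
\begin{description}
\setlength\itemsep{0em}
\item[($\div$closure)] $K\div\alpha$ is a belief set.
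\item[($\div$success)] $R_K(\alpha)$ implies $\alpha\notin K\div\alpha$.
\item[($\div$inclusion)] $K\div\alpha\subseteq K$.
\item[($\div$failure)] $\cons\alpha\in K$ implies $K\div\alpha=K$.
\item[($\div$relevance)] For each $\beta\in K\setminus(K\div\alpha)$, some set $X$ satisfies $K\div\alpha\subseteq Cn(X)\subseteq K$, $\alpha\notin Cn(X)$ and $\alpha\in Cn(X)+\beta$.
\item[($\div$extensionality)] $\alpha\equiv\beta$ implies $K\div\alpha=K\div\beta$.
\end{description}
The two \emph{supplementary postulates} are:
\begin{description}
\setlength\itemsep{0em}
\item[($\div$weak conjunctive overlap)] $(K\div\alpha)\cap(K\div\beta)\subseteq K\div(\alpha\land\beta)$, provided that one of $\alpha,\beta$ is a theorem or both are revocable.
\item[($\div$conjunctive inclusion)] $\alpha\notin K\div(\alpha\land\beta)$ implies $K\div(\alpha\land\beta)\subseteq K\div\alpha$.
\end{description}
\end{definition}

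None of the eight postulates relates the contractions of different belief sets, so we may work with one $K$ at a time.

\section{Epistemic entrenchment over \rcbr}

The following is~\cite[Definition~6.1]{CFT}. We write $\alpha<\beta$ when $\alpha\leq\beta$ and $\beta\not\leq\alpha$, and call $\alpha$ \emph{maximal} when $\beta\leq\alpha$ for all $\beta$.

\begin{definition}\label{EE}
An \emph{epistemic entrenchment} for a belief set $K$ is a relation $\leq$ between sentences such that:
\begin{description}
\setlength\itemsep{0em}
\item[(EE1)] $\leq$ is transitive.
\item[(EE2)] $\alpha\leq\beta$ whenever $\alpha\vdash\beta$ or $\cons\beta\in K$ \quad \emph{(dominance)}.
\item[(EE3)] $\alpha\leq\alpha\land\beta$ or $\beta\leq\alpha\land\beta$.
\item[(EE4)] When $K\neq K_\bot$: \ $\alpha\notin K$ iff $\alpha\leq\beta$ for all $\beta$.
\item[(EE5)] Every maximal sentence is irrevocable.
\end{description}
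\end{definition}

\begin{remark}\rm
The definition in~\cite{CFT} is printed with ${\leq}\subseteq K\times K$. However, (EE4) concerns sentences outside $K$, and the proof given there compares such sentences. We therefore let the variables range over $\Fm$ and allow any ${\leq}\subseteq\Fm\times\Fm$, which includes the printed case. Confining the variables to $K$ would not avoid the problem described below, since (EE2) and (EE4) would then conflict for $K=Cn(\emptyset)$.
\end{remark}

Orderings and contractions are linked by two conditions:
\begin{description}
\setlength\itemsep{0em}
\item[$(G\div)$] $\beta\in K\div\alpha$ \ iff \ $\beta\in K$ and ($\alpha<\alpha\lor\beta$ or $I_K(\alpha)$).
\item[$(C{\leq})$] $\alpha\leq\beta$ \ iff \ $\alpha\notin K\div(\alpha\land\beta)$ or $I_K(\alpha\land\beta)$.
\end{description}

Fix a variable $p$ and put $\bot:=\cons p\land p\land\neg p$.

\begin{proposition}\label{collapse}
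If $\leq$ is an epistemic entrenchment for $K$, then $\alpha\leq\beta$ for all $\alpha,\beta$, and $K=K_\bot$.
\end{proposition}
\begin{proof}
By (Ax11), $\bot$ entails every sentence. So both disjuncts of the instance $\cons\bot\lor(\bot\land\neg\bot)$ of (Ax12) entail $\cons\bot$. Thus $\cons\bot$ is a theorem and belongs to $K$. The two clauses of (EE2) now give
\[
\alpha\leq\bot\leq\beta\qquad\mbox{for all }\alpha,\beta,
\]
and $\alpha\leq\beta$ follows by (EE1). If $K\neq K_\bot$, then (EE4) makes $K$ empty, contradicting $\cons\bot\in K$.
\end{proof}

\begin{theorem}[{\cite[Theorem~6.4]{CFT}}]\label{main}
Let $\leq$ be an epistemic entrenchment for a belief set $K$, and define $\div$ by $(G\div)$. Then the eight postulates of Definition~\ref{postulates} and condition $(C{\leq})$ hold for $K$. In particular, given an epistemic entrenchment for every belief set, $(G\div)$ defines an extensional AGM$\circ$ contraction satisfying both supplementary postulates and $(C{\leq})$.
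\end{theorem}
\begin{proof}
By Proposition~\ref{collapse}, $K=\Fm$. Every $\alpha$ is then irrevocable, so $K\div\alpha=K$. Success and relevance have no instances to check. The conclusion of each other postulate reads $K=Cn(K)$, $K=K$ or $K\subseteq K$. Both sides of $(C{\leq})$ are always true.
\end{proof}

This proves the theorem. It also shows that the hypothesis of its last sentence, which is the form stated in~\cite{CFT}, is never met. Nor is $\bot$ the only obstacle: any $\beta\notin K$ with $\cons\beta\in K$ is put at the top by (EE2) and at the bottom by (EE4). We therefore remove the clause responsible.

\begin{definition}\label{weak}
A \emph{weak entrenchment} for $K$ is a relation on $\Fm$ satisfying (EE1), (EE3), (EE4), (EE5) and
\begin{description}
\item[(EE2$^-$)] $\alpha\leq\beta$ whenever $\alpha\vdash\beta$.
\end{description}
The \emph{cut} at $\alpha$ is the set $U_\alpha=\{\gamma:\alpha<\gamma\}$.
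\end{definition}

Every belief set has a weak entrenchment (Example~\ref{exists}). We say that $\alpha$ and $\beta$ are \emph{tied} when $\alpha\leq\beta\leq\alpha$. Equivalent sentences are tied, and tied sentences have the same cut. The next lemma collects facts familiar from the classical theory~\cite{GM,DP,Ro}.

\begin{lemma}\label{cuts}
Let $\leq$ be a weak entrenchment for $K$. Then:\\[1mm]
(1) Any $\alpha$ and $\beta$ are comparable, and $\alpha\land\beta$ is tied with the lower of the two.\\[1mm]
(2) If $R_K(\alpha)$, then $U_\alpha$ is a belief set.\\[1mm]
(3) $U_\alpha\subseteq K$, with equality if $\alpha\notin K$.
\end{lemma}
\begin{proof}
(1) By (EE2$^-$), $\alpha\land\beta\leq\alpha$ and $\alpha\land\beta\leq\beta$. By (EE3), $\alpha\land\beta$ is tied with one conjunct, which is then below the other by (EE1).\\[1mm]
(2) By (EE5) and (1), $U_\alpha$ is non-empty. It is closed under conjunction by (1), and under consequences of single members by (EE1) and (EE2$^-$).\\[1mm]
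(3) This is clear for $K=K_\bot$. Otherwise, by (EE4), the sentences outside $K$ form the lowest level of the ordering.
\end{proof}

\begin{theorem}\label{general}
Let $\leq$ be a weak entrenchment for a belief set $K$, and define $\div$ by $(G\div)$. Then the eight postulates of Definition~\ref{postulates} hold for $K$, and $(C{\leq})$ holds whenever $\alpha\land\beta$ is revocable or maximal.
\end{theorem}
\begin{proof}
By $(G\div)$, we have $K\div\alpha=K$ for irrevocable $\alpha$, and
\[
K\div\alpha=\{\beta\in K:\alpha\lor\beta\in U_\alpha\}\qquad\mbox{for revocable }\alpha.
\]
In the latter case $U_\alpha$ is a belief set by Lemma~\ref{cuts}(2), a fact we use throughout. {\bf ($\div$inclusion)} and {\bf ($\div$failure)} are immediate. So is {\bf ($\div$success)}, since $\alpha\lor\alpha\equiv\alpha\notin U_\alpha$. Lemma~\ref{cuts}(3) gives
\[
K\div\alpha=K\qquad\mbox{whenever }\alpha\notin K. \tag{V}
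\]

\noindent{\bf ($\div$closure):} We may assume $R_K(\alpha)$. If $\beta_1,\dots,\beta_n\in K\div\alpha$ entail $\delta$ (with $n\geq0$), then $\delta\in K$, and the members $\alpha\lor\beta_i$ of $U_\alpha$ entail $\alpha\lor\delta$. So $\delta\in K\div\alpha$.\\[2mm]
{\bf ($\div$extensionality):} If $\alpha\equiv\beta$, then $U_\alpha=U_\beta$ and $\alpha\lor\delta\equiv\beta\lor\delta$ for all $\delta$. By $(E_\circ)$, also $I_K(\alpha)$ iff $I_K(\beta)$.\\[2mm]
{\bf ($\div$relevance):} Let $\beta\in K\setminus(K\div\alpha)$. Then $R_K(\alpha)$ and $\alpha\lor\beta\notin U_\alpha$, and $\alpha\in K$ by (V). The set $X=(K\div\alpha)\cup\{\beta\to\alpha\}$ lies between $K\div\alpha$ and $K$, and together with $\beta$ it entails $\alpha$. If $X\vdash\alpha$, then by deduction and closure $K\div\alpha$ contains $(\beta\to\alpha)\to\alpha$, and so the equivalent sentence $\alpha\lor\beta$. This gives $\alpha\lor(\alpha\lor\beta)\in U_\alpha$, contradicting $\alpha\lor\beta\notin U_\alpha$.\\[2mm]
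In the rest of the proof, $\varphi$ stands for $\alpha\land\beta$.\\[2mm]
{\bf Condition $(C{\leq})$:} If $\varphi$ is maximal, then $\alpha\leq\varphi\leq\beta$ and $I_K(\varphi)$, so both sides hold. If $R_K(\varphi)$, then $\varphi\lor\alpha\equiv\alpha$ and Lemma~\ref{cuts} give
\[
\alpha\in K\div\varphi\quad\mbox{iff}\quad\alpha\in U_\varphi\quad\mbox{iff}\quad\beta<\alpha.
\]
Negating both ends yields $(C{\leq})$.\\[2mm]
{\bf ($\div$weak conjunctive overlap):} If one conjunct is a theorem, then $\varphi$ is equivalent to the other and extensionality applies. If $I_K(\varphi)$, then $K\div\varphi=K$ and inclusion applies. Otherwise $\alpha$, $\beta$, $\varphi$ are all revocable. For $\delta\in(K\div\alpha)\cap(K\div\beta)$, both $\alpha\lor\delta$ and $\beta\lor\delta$ lie in $U_\alpha\cup U_\beta=U_\varphi$, and so does their consequence $\varphi\lor\delta$.\\[2mm]
{\bf ($\div$conjunctive inclusion):} Let $\alpha\notin K\div\varphi$. If $I_K(\varphi)$, then $\alpha\notin K$, and $K\div\alpha=K$ by (V). Otherwise $\alpha\leq\beta$ by $(C{\leq})$, so $U_\varphi=U_\alpha$. As $\varphi\lor\delta\vdash\alpha\lor\delta$, every $\delta\in K\div\varphi$ belongs to $K\div\alpha$.
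\end{proof}

\begin{remarks}\label{rems}\rm
(1) Theorem~\ref{general} gives a second proof of Theorem~\ref{main}, independent of Proposition~\ref{collapse}. Indeed, (EE2) makes every irrevocable sentence maximal, so $(C{\leq})$ holds for all pairs.\\[1mm]
(2) If $K\neq K_\bot$, no weak entrenchment satisfies $(C{\leq})$ for all pairs, whatever the operator $\div$. Since $\alpha\land\bot\equiv\bot$ is irrevocable, $(C{\leq})$ would give $\alpha\leq\bot$ for every $\alpha$, and the proof of Proposition~\ref{collapse} would apply again.\\[1mm]
(3) The set $X$ used for relevance is the one from the classical derivation of relevance from recovery (see~\cite{Ha} and~\cite[Proposition~5.5]{CFT}). Testing it against the cut makes recovery unnecessary.
\end{remarks}

\subsection{Examples and Connections}

We first check that Theorem~\ref{general} applies to every belief set.

\begin{example}\label{exists}\rm
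Take any finite chain of belief sets $K=K_1\supseteq\dots\supseteq K_n=Cn(\emptyset)$; the choice $n=2$ is always available. Let $r(\alpha)$ be the number of indices $i$ with $\alpha\in K_i$, and put $\alpha\leq\beta$ iff $r(\alpha)\leq r(\beta)$. The rank $r$ does not decrease along entailments, and $r(\alpha\land\beta)=\min\{r(\alpha),r(\beta)\}$. The sentences of rank $0$ are those outside $K$, and the sentences of rank $n$ are the theorems. So $\leq$ is a weak entrenchment for $K$.
\end{example}

The informal discussion in~\cite{CFT} motivates (EE2) by the wish to make \emph{strongly accepted} sentences maximal. One could add just this requirement to Definition~\ref{weak}. Every member of $K$ would then be revocable or maximal, and Theorem~\ref{general} would give the eight postulates together with $(C{\leq})$ for all $\alpha,\beta\in K$. We have not added it, because some belief sets cannot meet even this requirement.

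\begin{example}\rm
In the model of Section~\ref{sect:model}, take a valuation with $h(p)=(-\infty,1]$ and $h(q)=\{1\}$. By Proposition~\ref{model}, $K=\{\alpha:1\in h(\alpha)\}$ is a belief set. The sentence $q$ is strongly accepted, since $h(\cons q)=\mathbb R$. Its consequence $p\lor q$ is revocable, since $h(p\lor q)=(-\infty,1]\neq\mathbb R$ and $1\notin(0,1]^c=h(\cons(p\lor q))$. If $q$ were maximal in a weak entrenchment for $K$, then $p\lor q$ would be maximal too, against (EE5).
\end{example}

Under a weak entrenchment, contraction by a strongly accepted sentence still leaves $K$ unchanged, because $(G\div)$ tests irrevocability separately from the ordering. This is close to the \emph{shielded contraction} of Ferm\'e and Hansson~\cite{FH}, in which an ordinary contraction is applied only to inputs from a designated set of retractable sentences.

\section{Conclusion}

The contraction theorem of~\cite{CFT} follows in a few lines from the fact that $\cons\bot$ is a theorem of \rcbr, and the same fact confines it to the trivial belief set. The construction $(G\div)$ needs no change, however. With classical dominance in place of (EE2), it is available for every belief set, and one lemma on cuts yields all eight postulates. Condition $(C{\leq})$ can then no longer hold for all pairs when $K$ is non-trivial, but it holds wherever the conjunction is revocable or maximal.

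On the semantic side, two chains of intervals suffice to refute (cp1)--(cp4). An infinite algebra cannot be avoided there, since the two double negation laws rule out finite paraconsistent models~\cite{CM}.

\end{document}
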